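# Nonemptiness and boundedness of solution sets for vector variational inequalities via a variable weight

Claude

*Autonomous unpublished manuscript*

**Abstract** Fan, Jing and Zhong (J. Glob. Optim. 63:181–193, 2015) proved that a vector variational inequality has a nonempty bounded solution set exactly when each of its linear scalarizations does. The mapping is assumed to be scalar $C$-pseudomonotone and upper semicontinuous, with nonempty compact convex values. The space is finite dimensional, or else it is reflexive, the barrier cone of the constraint set has an interior point, and the base of the dual ordering cone is norm compact. We give one short proof for both cases. Its main step lets the scalarizing weight depend on the point, so that a single application of Brouwer's theorem solves any prescribed scalarization. This replaces both the recession cone criterion and the connectedness argument of the original proof.

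**Keywords** Vector variational inequality · Nonemptiness and boundedness · Scalar $C$-pseudomonotone · Scalarization · Variable weight

**Mathematics Subject Classification** 49J40 · 90C31

## 1 Introduction

Vector variational inequalities (*VVIs*) go back to Giannessi [1] and include the optimality conditions of convex vector optimization. The solution set of a (*VVI*) is the union of the solution sets of scalar variational inequalities, one for each weight in a base $C^{*0}$ of the dual ordering cone. One may therefore ask whether this union is nonempty and bounded exactly when all its members are. The delicate point is that a bounded nonempty union should force *every* scalar problem to be solvable.

Flores-Bazán and Vera [2] obtained such a characterization for convex vector optimization. Huang, Fang and Yang [3] treated finite dimensional (*VVIs*), with an additional asymptotic condition in one direction. Fan, Jing and Zhong [4, Theorems 3.1 and 3.3] removed that condition and extended the result to reflexive spaces, under assumption (B) below. They start from He's recession cone criterion for scalar problems [5] and show that the weights with a nonempty bounded solution set form an open and closed subset of the connected set $C^{*0}$. In infinite dimensions they also use the theory of well-positioned sets [6].

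For continuous single-valued monotone problems in $\mathbb R^n$, Hieu [7, Theorem 4.2(b)] also derives the solvability of all scalarizations from a bounded nonempty solution set. His proof, which develops work of Yen and Yao [8], is again an open-and-closed argument. It rests on a stability theorem from [9].

The present paper proves the theorem of [4] without studying how solvability behaves under perturbation of the weight. Suppose that the solution set is bounded and that the scalar problem with weight $\eta$ is solvable. Given another weight $\xi$, take a variable weight $w(x)$ which equals $\xi$ on the solution set and equals $\eta$ far away. The problem with weight $w$ is coercive because of its behavior far away, so it has a solution. This point solves the (*VVI*), hence lies where $w=\xi$, and hence solves the scalar problem with weight $\xi$. To our knowledge this choice of weight is new in the present context. The supporting lemmas use classical arguments, which we credit and give in full.

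Section 2 contains the notation and these lemmas. Section 3 proves the theorem, recovers its recession cone form, and gives two examples concerning the infinite dimensional assumptions.

## 2 Preliminaries

Let $X$ be a real reflexive Banach space and $K\subset X$ a nonempty closed convex set. Let $Y\ne\{0\}$ be a real normed space, $C\subset Y$ a closed convex pointed cone, and $e\in \operatorname{int}C$. Put

$$C^*:=\{\xi\in Y^*:\xi\ge0\text{ on }C\},\qquad C^{*0}:=\{\xi\in C^*:\langle\xi,e\rangle=1\}.$$

Every nonzero element of $C^*$ is positive on $\operatorname{int}C$. The set $C^{*0}$ is nonempty, convex and weak\* closed. It is bounded because $C$ contains a ball about $e$, so it is weak\* compact. The barrier cone $\operatorname{barr}K$ consists of the elements of $X^*$ that are bounded above on $K$. We write $\xi(u):=\xi\circ u\in X^*$ for $u\in L(X,Y)$, and $t^+:=\max\{t,0\}$.

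**Standing assumptions.** The mapping $F:K\to2^{L(X,Y)}$ is upper semicontinuous and has nonempty compact convex values. It is also *scalar $C$-pseudomonotone*: for all $\xi\in C^{*0}$ and $(x,u),(y,v)\in\operatorname{graph}F$,

$$\langle\xi(u),y-x\rangle\ge0\ \Longrightarrow\ \langle\xi(v),y-x\rangle\ge0. \tag{2.1}$$

The space $L(X,Y)$ may carry the norm, strong operator or weak operator topology.

The solution sets of the vector problem and of its scalarizations, called $SVVI(K,F)$ and $SVI_\xi(K,F)$ in [4], are

$$S:=\{x\in K:\ \exists u\in F(x)\ \ \forall y\in K,\ \ \langle u,y-x\rangle\notin-\operatorname{int}C\},$$

$$S_\xi:=\{x\in K:\ \exists u\in F(x)\ \ \forall y\in K,\ \ \langle\xi(u),y-x\rangle\ge0\}.$$

Apart from basic functional analysis, we use two classical theorems.

- *Brouwer's theorem.* A continuous self-map of the convex hull of finitely many points has a fixed point.
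- *The minimax theorem* [10]. Let $U,V$ be nonempty convex sets in Hausdorff topological vector spaces, with $U$ compact. If $\varphi:U\times V\to\mathbb R$ is affine and continuous in each variable separately, then $\max_U\inf_V\varphi=\inf_V\max_U\varphi$.

The first two lemmas are the scalarization formula (see [11]) and the set-valued form of Minty's lemma [12].

**Lemma 2.1** $S=\bigcup_{\xi\in C^{*0}}S_\xi$.

*Proof* Each $\xi\in C^{*0}$ is negative on $-\operatorname{int}C$, so $S_\xi\subset S$. If $x\in S$ with corresponding $u\in F(x)$, separate the convex set $u(K-x)$ from the open convex cone $-\operatorname{int}C$. This gives a nonzero $\xi\in C^*$ that is nonnegative on $u(K-x)$. Divide it by $\langle\xi,e\rangle$. □

**Lemma 2.2** *Let $\xi\in C^{*0}$ and $x\in K$. Then $x\in S_\xi$ if and only if*

$$\langle\xi(v),y-x\rangle\ge0,\qquad\forall (y,v)\in\operatorname{graph}F. \tag{2.2}$$

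*Proof* Necessity follows from (2.1). Assume (2.2) and fix $y\in K$. If $\langle\xi(u),y-x\rangle<0$ for all $u\in F(x)$, then upper semicontinuity gives the same inequality for all $u\in F(x+t(y-x))$ when $t>0$ is small. This contradicts (2.2). Hence

$$\inf_{y\in K}\max_{u\in F(x)}\langle\xi(u),y-x\rangle\ge0,$$

and the minimax theorem gives $x\in S_\xi$. □

The next standard observation supplies a weakly continuous substitute for the norm.

**Lemma 2.3** *Suppose that $\dim X<\infty$ or $\operatorname{int}(\operatorname{barr}K)\ne\emptyset$. Then there is a weakly continuous convex function $h:X\to\mathbb R$, bounded on bounded sets, such that all the sets*

$$K_r:=\{x\in K:h(x)\le r\},\qquad r\in\mathbb R,$$

*are bounded and weakly compact.*

*Proof* If $\dim X<\infty$, take the norm. Otherwise take $h=-p$ with $p\in\operatorname{int}(\operatorname{barr}K)$. For each $q\in X^*$ there is $\varepsilon>0$ with $p+\varepsilon q\in\operatorname{barr}K$, so $\varepsilon q=(p+\varepsilon q)+h$ is bounded above on $K_r$. By the uniform boundedness principle, $K_r$ is bounded. Being closed and convex, it is weakly compact. □

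The last lemma is proved by the partition of unity argument of Debrunner and Flor [13] and Browder [14], under a familiar coercivity condition (cf. [9, Sect. 2.2]). That argument uses pseudomonotonicity only at one point $x$, so the weight may vary with $x$.

**Lemma 2.4** *Let $h$ be as in Lemma 2.3. Let $\xi,\eta\in C^{*0}$, let $\tau:K\to[0,1]$ be weakly continuous, and put $w_x:=(1-\tau(x))\xi+\tau(x)\eta$. Suppose that for some $s\in\mathbb R$ and $a\in K_s$,*

$$\langle w_x(u),x-a\rangle\ge0,\qquad\forall x\in K\setminus K_s,\ u\in F(x). \tag{2.3}$$

*Then $x\in S_{w_x}$ for some $x\in K$.*

*Proof* Suppose not. By Lemma 2.2, for each $x\in K$ there is $(y,v)\in\operatorname{graph}F$ with $\langle w_x(v),x-y\rangle>0$. For fixed $(y,v)$ this expression is weakly continuous in $x$. So finitely many pairs $(y_1,v_1),\dots,(y_m,v_m)$ suffice for all $x$ in the weakly compact set $K_s$. Put $y_0:=a$ and

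$$f_0(x):=(h(x)-s)^+,\qquad f_i(x):=\langle w_x(v_i),x-y_i\rangle^+\quad(1\le i\le m).$$

Then $\sum_{i=0}^m f_i>0$ on $K$. By Brouwer's theorem, the map $x\mapsto\sum_i f_i(x)y_i\big/\sum_i f_i(x)$ has a fixed point $x\in\operatorname{conv}\{y_0,\dots,y_m\}$. Choosing $u\in F(x)$, we get

$$\sum_{i=0}^m f_i(x)\,\langle w_x(u),x-y_i\rangle=0.$$

The term with $i=0$ is nonnegative by (2.3). Any term with $i\ge1$ and $f_i(x)>0$ is positive, by the contrapositive of (2.1) for the weight $w_x$. Hence $f_i(x)=0$ for all $i\ge1$, and so $x=y_0=a$. But then $f_0(x)=0$ as well, a contradiction. □

## 3 Nonemptiness and boundedness of solution sets for (VVI)

Cases (A) and (B) of the following theorem are Theorems 3.1 and 3.3 of [4].

**Theorem 3.1** *Under the standing assumptions, suppose that one of the following holds:*

(A) *$X$ is finite dimensional;*

(B) *$\operatorname{int}(\operatorname{barr}K)\ne\emptyset$ and $C^{*0}$ is norm compact.*

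*Then $S$ is nonempty and bounded if and only if $S_\xi$ is nonempty and bounded for every $\xi\in C^{*0}$.*

*Proof* Fix $h$ as in Lemma 2.3.

Suppose that every $S_\xi$ is nonempty and bounded. Then $S\neq\emptyset$. If $S$ is unbounded, Lemma 2.1 gives $x_n\in S_{\xi_n}$ with $\|x_n\|\to\infty$. Along a subnet, $\xi_n$ converges to some $\xi\in C^{*0}$, weak\* in case (A) and in norm in case (B). In both cases $\xi_n(v)\to\xi(v)$ in the norm of $X^*$ for each $v\in L(X,Y)$.

Take $a\in S_\xi$ and $r>\sup_{S_\xi}h$. Eventually $h(x_n)>r$, so there are $t_n\in(0,1)$ such that

$$z_n:=(1-t_n)a+t_nx_n\quad\text{satisfies}\quad h(z_n)=r. \tag{3.1}$$

Since $K_r$ is bounded, $t_n\to0$. Along a further subnet, $z_n\rightharpoonup z\in K$, and $h(z)=r$. For $(y,v)\in\operatorname{graph}F$, Lemma 2.2 applied to $x_n$ gives

$$\langle\xi_n(v),y-z_n\rangle\ge(1-t_n)\langle\xi_n(v),y-a\rangle .$$

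In the limit, $\langle\xi(v),y-z\rangle\ge\langle\xi(v),y-a\rangle\ge0$. Thus $z\in S_\xi$ by Lemma 2.2, contrary to the choice of $r$.

Conversely, suppose that $S$ is nonempty and bounded, and let $\xi\in C^{*0}$. Choose $\eta\in C^{*0}$ and $a\in S_\eta$ by Lemma 2.1, and choose $r$ with $S\subset K_r$. Put

$$\tau(x):=\min\{1,(h(x)-r)^+\},\qquad w_x:=(1-\tau(x))\xi+\tau(x)\eta .$$

Outside $K_{r+1}$ we have $w_x=\eta$. Since $a\in S_\eta$, Lemma 2.2 gives (2.3) with $s=r+1$. By Lemmas 2.4 and 2.1 there is a point

$$x\in S_{w_x}\subset S\subset K_r .$$

On $K_r$ we have $w_x=\xi$, so $x\in S_\xi$. Finally, $S_\xi\subset S$ is bounded. □

**Remark 3.1** Lemmas 2.1 and 2.2 are also used in [4]. Beyond them, the proof in [4] needs both directions of the scalar recession criterion of [5], which itself includes an existence theorem. It then uses three limiting arguments (for boundedness, openness and closedness) and the connectedness of $C^{*0}$. The proof above has one existence argument and one limiting argument. The latter is a variant of the boundedness argument in [4] that produces a forbidden solution directly, without passing through a recession direction.

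**Remark 3.2** The "only if" part does not use the compactness of $C^{*0}$. Under the standing assumptions it holds whenever $\operatorname{int}(\operatorname{barr}K)\neq\emptyset$.

For completeness we also recover Theorems 3.2 and 3.4 of [4]. This amounts to proving the scalar criterion of [5], which was not needed above. Put

$$K_\infty:=\{d\in X:K+\lambda d\subset K,\ \forall\lambda\ge0\},$$

$$[\xi(F(K))]^-:=\{d\in X:\langle\xi(v),d\rangle\le0,\ \forall v\in F(K)\}.$$

**Theorem 3.2** *Under the assumptions of Theorem 3.1, the following are equivalent:*

(i) *$S$ is nonempty and bounded;*

(ii) *$S_\xi$ is nonempty and bounded for every $\xi\in C^{*0}$;*

(iii) *$K_\infty\cap[\xi(F(K))]^-=\{0\}$ for every $\xi\in C^{*0}$.*

*Proof* By Theorem 3.1 it remains to compare (ii) and (iii). Fix $\xi\in C^{*0}$. If $a\in S_\xi$ and $d\in K_\infty\cap[\xi(F(K))]^-$, then $a+\lambda d$ satisfies (2.2) for every $\lambda\ge0$. Hence (ii) implies (iii).

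Assume (iii). For large $n$, apply Lemma 2.4 to the constraint set $K_n$, with $\eta=\xi$ and $s=n$, so that (2.3) is vacuous. Together with (2.1), this gives $x_n\in K$ such that

$$\langle\xi(v),y-x_n\rangle\ge0,\qquad\forall y\in K_n,\ v\in F(y). \tag{3.2}$$

Every sequence in $K$ satisfying (3.2) is bounded. Otherwise, pass to a subsequence with $\|x_n\|\to\infty$, take any $a\in K$ and $r>h(a)$, and define $z_n$ by (3.1). As before, $t_n\to0$ and $z_n\rightharpoonup z$ along a subnet, with $h(z)=r$. Thus $t_nx_n\rightharpoonup d:=z-a\ne0$. For $x\in K$ and $\lambda\ge0$, the points $(1-\lambda t_n)x+\lambda t_nx_n$ eventually lie in $K$ and converge weakly to $x+\lambda d$. So $d\in K_\infty$. Multiplying (3.2) by $t_n$ and passing to the limit gives $d\in[\xi(F(K))]^-$, contrary to (iii).

Consequently $(x_n)$ has a weak cluster point in $K$. This point satisfies (2.2), so $S_\xi\ne\emptyset$. Every sequence in $S_\xi$ satisfies (3.2), so $S_\xi$ is bounded. □

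Neither condition in (B) can be deleted from Theorem 3.1. Without the barrier cone condition, the "only if" part can fail.

**Example 3.1** Let $X=K=l^2$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. Put

$$Ax:=(x_k/k)_{k\ge1},\qquad b:=(1/k)_{k\ge1},\qquad F(x):=\{(Ax,\ Ax-b)\}.$$

For $\xi=(1-t,t)$ with $t\in[0,1]$, the scalarized mapping $x\mapsto Ax-tb$ is monotone. The standing assumptions hold and $C^{*0}$ is compact, but $\operatorname{barr}K=\{0\}$. The set $S_\xi$ consists of the $x\in l^2$ with $x_k=t$ for all $k$. Hence $S=\{0\}$, although $S_\xi=\emptyset$ for every $t>0$.

Without norm compactness of $C^{*0}$, the "if" part can fail.

**Example 3.2** Let $X=Y=\mathbb R\times l^2$, $e=(1,0)$, and

$$C:=\{(s,z):s\ge\|z\|\},\qquad K:=\{(s,z):s\ge\sqrt{1+\|z\|^2}\}.$$

Then $C^{*0}=\{(1,q):\|q\|\le1\}$, and $\operatorname{barr}K\supset-C$ has nonempty interior. Let $Tz:=((1-1/k)z_k)_{k\ge1}$, and let $F$ be constantly equal to $\{v\}$, where $v(s,z):=(s,Tz)$. The standing assumptions hold. For $\xi=(1,q)\in C^{*0}$, the set $S_\xi$ consists of the minimizers of $s+\langle Tq,z\rangle$ over $K$. Since $\|Tq\|<1$,

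$$S_\xi=\left\{\frac{(1,-Tq)}{\sqrt{1-\|Tq\|^2}}\right\}.$$

Every $S_\xi$ is thus a singleton. When $q$ is the $k$-th unit vector, $\|Tq\|=1-1/k\to1$, so $S$ is unbounded.

## References

1. Giannessi, F.: Theorems of alternative, quadratic programs and complementarity problems. In: Cottle, R.W., Giannessi, F., Lions, J.-L. (eds.) Variational Inequalities and Complementarity Problems, pp. 151–186. Wiley, New York (1980)
2. Flores-Bazán, F., Vera, C.: Characterization of the nonemptiness and compactness of solution sets in convex and nonconvex vector optimization. J. Optim. Theory Appl. **130**, 185–207 (2006)
3. Huang, X.X., Fang, Y.P., Yang, X.Q.: Characterizing the nonemptiness and compactness of the solution set of a vector variational inequality by scalarization. J. Optim. Theory Appl. **162**, 548–558 (2014)
4. Fan, J.H., Jing, Y., Zhong, R.Y.: Nonemptiness and boundedness of solution sets for vector variational inequalities via topological method. J. Glob. Optim. **63**, 181–193 (2015)
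5. He, Y.R.: Stable pseudomonotone variational inequality in reflexive Banach spaces. J. Math. Anal. Appl. **330**, 352–363 (2007)
6. Adly, S., Ernst, E., Théra, M.: Well-positioned closed convex sets and well-positioned closed convex functions. J. Glob. Optim. **29**, 337–351 (2004)
7. Hieu, V.T.: Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities. arXiv:1804.01078 (2018)
8. Yen, N.D., Yao, J.-C.: Monotone affine vector variational inequalities. Optimization **60**, 53–68 (2011)
9. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
10. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
11. Lee, G.M., Kim, D.S., Lee, B.S., Yen, N.D.: Vector variational inequalities as a tool for studying vector optimization problems. Nonlinear Anal. **34**, 745–765 (1998)
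12. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
13. Debrunner, H., Flor, P.: Ein Erweiterungssatz für monotone Mengen. Arch. Math. **15**, 445–447 (1964)
14. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
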